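# Correcting a Biased Test Set with Synthetic Inputs: Minimax Rates under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A labeled test set is often collected with an unknown selection bias. Synthetic inputs can correct the bias by lending their mass to nearby test points. We determine how accurate such a correction can be. We assume that selection depends only on the input, and that every region is sampled with at least $1/\Gamma$ of its target frequency for a fixed $\Gamma>1$. The selection mechanism need not be smooth.

Suppose the generator samples the target inputs exactly, their density on $[0,1]^d$ is bounded above and away from zero, and the binary label probability is $s$-Hölder with $s<d/2$. Then the minimax error from $n$ test points has order exactly $(n\log n)^{-s/d}$. For $s\le1$ we give upper and lower bounds for every atomless input distribution on the cube. They match whenever it has a regular intrinsic dimension greater than $2s$. The optimal estimator gives negative weights to some labels, and no nonnegative, label-independent weighting can beat the order $n^{-s/d}$. For known $s\le1$ and $\Gamma$, the estimator comes with a computable two-sided error bound.

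## 1 Introduction

Evaluating a model requires labeled data, and the available data are rarely a fair sample of the deployment population. Some inputs are easier to collect or to label than others. A generator that reproduces the deployment inputs offers a remedy, since it shows how much of the population each test point represents.

Hoang Thanh, Nguyen, Tran and Than [1] proposed such a method, OSYN. It places a Voronoi cell around each test point $\boldsymbol s_i$ and selects synthetic points to maximize an objective. Their proof shows that this objective is at most $\sum_i(g_i/g)\,\ell(\boldsymbol h,\boldsymbol s_i)$, where $g_i/g$ is the share of synthetic points in cell $i$. The optimization therefore pushes toward a Voronoi-weighted test error.

The main experiments of [1] use deliberately biased test sets, and that is where the method gains most. The theory in [1], however, assumes an unbiased test set and gives a one-sided finite-sample bound. Three questions remain:

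* **(Q1)** *How accurately can the true error be estimated from a biased test set, even with a perfect generator?*
* **(Q2)** *Is Voronoi weighting, or any other nonnegative reweighting, the best use of the synthetic data?*
* **(Q3)** *Can an optimal estimate come with a computable two-sided bound?*

We answer them for selection that depends only on the input and undersamples no region by more than a fixed factor.

* *Theory:* For Hölder label probabilities with $s<d/2$ and a target density bounded above and below, the minimax error is $\Theta((n\log n)^{-s/d})$. The best earlier bounds we know for this problem are $n^{-s/d}$ from above and $n^{-2s/(2s+d)}$ from below, and neither is tight. For $s\le1$, our lower bound holds separately for every atomless target distribution on the cube.
* *Method:* For $s\le1$, each synthetic input receives the labels of its $O(\log n)$ nearest test points, with fixed signed weights. The weights do not depend on the model, the bias or the dimension. If $s$ and $\Gamma$ are known, the same weights give a confidence interval.
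* *Limits of reweighting:* Every nonnegative weighting that ignores the test labels has worst-case error $\Omega(n^{-s/d})$. In the Lipschitz case with $d\ge3$, nearest-neighbor weighting is thus optimal among these methods, but it needs a factor of order $\log n$ more labels than the best estimator.

## 2 Related Work

**Model evaluation under selection bias.** Voronoi weights for covariate shift appear in [2]. Nearest-neighbor matching has bias of order $n^{-1/d}$ for Lipschitz outcomes [3], and Portier, Truquet and Yamane [4] analyze the transfer of neighbors' labels to target inputs. Holzmann and Meister [5] fit polynomials on higher-order Voronoi cells. Without assuming a smooth design, they obtain bias of order $n^{-s/d}$, hence the parametric rate for sufficiently smooth outcomes. Recent evaluation methods use weighted estimators for shifted or selectively labeled data [6, 7].

**Minimax bounds.** The lower bound of Robins et al. [8] has exponent $2s/(2s+d)$ in the limit of a rough selection mechanism. Armstrong and Kolesár [9] give optimal procedures conditionally on the inputs. Conditioning removes the randomness that our estimator exploits.

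We also recall, but have not been able to check, recent work of Aronow, Kallus and Lopatto on functionals under rough designs with two-sided density bounds, in which factors $e^{-c\sqrt{\log n}}$ occur. We claim no priority for the supplementary two-sided statement in Theorem 4.

**Polynomial methods.** Gaining a factor $\log n$ by Chebyshev approximation, and proving optimality by moment matching, are ideas from the estimation of unseen species [10, 11]. Our Lemma 3 follows the method of Wu and Yang [10]. Related tools have been applied to finitely many actions or covariate values [12, 13]. Signed neighbor weights were used in [14] to cancel Taylor terms of a smooth density. Here the polynomial acts on the ranks of the neighbors, so no smoothness of the test distribution is needed.

**Synthetic data for model evaluation.** Generators have been used to evaluate models on small subgroups and under shifts [15], and to reduce the variance of evaluation with representative labels [16]. We study the best possible accuracy when the labels are not representative.

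## 3 Model Evaluation with Biased Data

### 3.1 Preliminaries

**Notations:** $B(u,r)$ is the closed Euclidean ball, TV is total variation distance, and logarithms are natural. All maps are assumed measurable. Positive constants $c,C$ may change between lines and never depend on $n$. We write $\gamma_d$ for the number of cones of angular diameter less than $\pi/3$ needed to cover $\mathbb R^d$.

**Problem setting:** The real distribution $P_0$ has input law $\mu_0$, and $\eta_x$ is the law of the label at $x\in\mathbb R^d$. A fixed model $\boldsymbol h$ has loss $\ell\in[0,1]$ and true error $F(P_0,\boldsymbol h)=\mathbb E_{P_0}\ell(\boldsymbol h,(x,y))$. We observe two independent samples:

* a synthetic set $\boldsymbol G=\{u_1,\dots,u_g\}$, drawn i.i.d. from a generator with law $\mu$ on $[0,1]^d$;
* a test set $\boldsymbol S=\{(x_i,y_i)\}_{i\le n}$, drawn i.i.d. with $x_i\sim\nu$ and $y_i\sim\eta_{x_i}$.

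The test distribution $\nu$ is unknown. We assume only that
$$
\nu\text{ has no atoms and }\mu\le\Gamma\nu,\qquad \Gamma>1. \tag{1}
$$
Let $F_\mu$ be the error of $\boldsymbol h$ on synthetic inputs with true labels. The generator's quality enters through
$$
\Delta=|F_\mu-F(P_0,\boldsymbol h)|\le \mathrm{TV}(\mu,\mu_0).
$$

Define the radius $\rho_t(u)=\inf\{r\ge0:\mu(B(u,r))\ge t\}$, which is infinite for $t>1$. Put
$$
\Omega(t)=\int\sup_{|x-u|\le\rho_t(u)}\mathrm{TV}(\eta_x,\eta_u)\,\mu(du),\qquad
D(t)=\int\min\{1,\rho_t(u)^s\}\,\mu(du).
$$
Thus $\Omega(t)$ is the average variation of the labels over a ball of mass $t$.

For $0<s\le1$, the class $\mathcal H_s$ consists of the $\eta$ with $\mathrm{TV}(\eta_x,\eta_u)\le|x-u|^s$. For these, $\Omega\le D$. For $s>1$, labels are binary and $\mathcal H_s$ is the usual Hölder ball for $x\mapsto\eta_x(1)$: derivatives up to order $\lceil s\rceil-1$ are bounded by 1, and those of top order are $(s-\lceil s\rceil+1)$-Hölder with constant 1.

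For minimax statements we use binary labels, zero-one loss and a perfect, fully known generator $\mu=\mu_0$. We write
$$
R_n=\sup_{\boldsymbol h}\ \inf_{\widehat F}\ \sup_{\nu,\eta}\ \mathbb E|\widehat F-F(P_0,\boldsymbol h)|,
$$
where $\nu$ satisfies (1) and $\eta$ ranges over the stated class.

### 3.2 Theoretical bounds for the true error

#### 3.2.1 Upper bound

Let $\beta_k(t)=n\binom{n-1}{k-1}t^{k-1}(1-t)^{n-k}$ be the density of the $k$-th smallest of $n$ uniform variables.

**Lemma 1.** *Let $L\ge1$ be an integer, $n\ge64L$, $K=2L-1$ and $m=nL$. There are explicit weights $a_1,\dots,a_K$ with $\sum_ka_k=1$ and $A:=\sum_k|a_k|\le17e^{5L}$ such that $\kappa=\sum_ka_k\beta_k$ satisfies*
$$
0\le\kappa(t)\le\frac{Cm}{(1+mt)^2},\qquad
\kappa(t)\le17m\,e^{-nt/4}\quad\text{if }nt\ge64L .
$$
*The constant $C$ is absolute.*

Although the weights have both signs, $\kappa$ is a probability density. It is concentrated at scale $1/(nL)$, whereas the nearest neighbor's density $\beta_1$ has scale $1/n$.

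Let $(x_{(k)}(u),y_{(k)}(u))$ be the $k$-th nearest test point to $u$, with ties broken by index. Define
$$
\widehat F=\frac1g\sum_{j=1}^g\sum_{k=1}^Ka_k\,\ell\big(\boldsymbol h,(u_j,y_{(k)}(u_j))\big),\qquad
\widehat D=\frac1g\sum_{j=1}^g\sum_{k=1}^Ka_k\min\{1,|x_{(k)}(u_j)-u_j|^s\}. \tag{2}
$$

**Theorem 1.** *Assume (1) and $n\ge64L$, and put $v=17e^{5L}\big(g^{-1/2}+2\gamma_d\Gamma Ln^{-1/2}\big)$. For every fixed model and every $\eta$,*
$$
\mathbb E|\widehat F-F(P_0,\boldsymbol h)|\le C\int_0^\infty\Omega\Big(\frac{\Gamma\tau}{nL}\Big)\frac{d\tau}{(1+\tau)^2}+v+\Delta, \tag{3}
$$
*with $C$ absolute. If $\eta\in\mathcal H_s$ with $s\le1$, then with probability at least $1-\alpha$,*
$$
|\widehat F-F(P_0,\boldsymbol h)|\le\widehat D+2v\sqrt{2/\alpha}+\Delta. \tag{4}
$$
*Moreover, $\mathbb E\widehat D$ is at most the first term of (3) with $D$ in place of $\Omega$.*

Theorem 1 has several consequences.

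* The model needs no regularity. Only the label distribution enters $\Omega$.
* For $L$ a small multiple of $\log n$ and $g\ge n$, the term $v$ is $O(n^{-1/2+\epsilon})$ with $\epsilon$ as small as desired. The bias is then governed by balls of mass about $1/(n\log n)$, although such a ball may well contain no test point.
* Given $s$ and bounds on $\Gamma$ and $\Delta$, inequality (4) is a computable two-sided interval. Its penalty $\widehat D$ plays the role of the sensitivity term in [1].

#### 3.2.2 Lower bounds

**Theorem 2.** *Let $\mu$ be any atomless distribution on $[0,1]^d$, let $0<s\le1$ and $\Gamma>1$. Over $\mathcal H_s$, for $n\ge40$,*
$$
R_n\ge c\left[D\Big(\frac1{Cn\log n}\Big)+\frac1{\sqrt n}\right],
$$
*where $C$ is absolute and $c$ depends only on $d$ and $\Gamma$. The bound holds already for the constant classifier $\boldsymbol h\equiv0$.*

Call an estimator a *nonnegative weighting* if it is a combination of losses evaluated at the test labels, with nonnegative coefficients that do not depend on those labels. For $\boldsymbol h\equiv0$ it has the form $\sum_iw_iy_i$ with $w_i\ge0$. Importance weighting and Voronoi weighting are examples.

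**Theorem 3.** *In the setting of Theorem 2, every nonnegative weighting has worst-case error at least $c\,D(1/(4n))$ for $\boldsymbol h\equiv0$. This holds even if $1/\Gamma\le d\nu/d\mu\le\Gamma$.*

* Both bounds hold for each $\mu$, so they describe the actual input distribution rather than a worst case.
* Both hold for every $\Gamma>1$. A test set may consist of 99% unbiased points and 1% correctly labeled points from an unknown distribution, and the same rates apply.
* Theorems 1 and 2 give an equivalence for every atomless $\mu$, $s\le1$ and $0<\theta<1/2$: we have $R_n=O((n\log n)^{-\theta})$ if and only if $D(t)=O(t^\theta)$.

#### 3.2.3 Asymptotic case

**Theorem 4.** *Fix $\Gamma>1$, and suppose one of the following holds.*

* *(a) The class is $\mathcal H_s$ with $s\le1$, $\mu$ is atomless, and $D(t)\asymp t^\theta$ on $(0,1]$ with $0<\theta<1/2$.*
* *(b) The class is $\mathcal H_s$ with $1<s<d/2$, $\mu$ has a density bounded above and away from zero on $[0,1]^d$, and $\theta=s/d$.*
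* *(c) Labels are noiseless, $y=\mathbf 1\{x^{(d)}\le\varphi(x^{(1)},\dots,x^{(d-1)})\}$ for an unknown 1-Lipschitz $\varphi$, $\mu$ is uniform, $d\ge3$ and $\theta=1/d$.*

*Then, as $n\to\infty$,*
$$
\boxed{R_n\asymp(n\log n)^{-\theta}},
$$
*and $g=n$ synthetic inputs suffice to attain this rate. In cases (a) and (b), every nonnegative weighting has worst-case error at least $cn^{-\theta}$. If $\nu$ is further restricted by $d\nu/d\mu\le\Gamma$, the minimax error is still at least $n^{-\theta}e^{-C\sqrt{\log n}}$.*

Case (a) covers every $\mu$ with a density, with $\theta=s/d$, provided $d>2s$. It also covers every $\mu$ with $\mu(B(u,r))\asymp r^{d_0}$ uniformly for $u$ in its support and $r\le1$, with $\theta=s/d_0$, provided $d_0>2s$. In case (a), the choice $L=1$ attains $n^{-\theta}$ and is therefore rate-optimal among nonnegative weightings.

## 4 Method: Signed Synthetic Test Sets

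Let $T_L$ be the Chebyshev polynomial of degree $L$, and define
$$
U(z)=\frac{1-T_L(1-2z)}{2L^2z},\qquad
\psi(z)=U\Big(\frac{nz}{64L}\Big)^2=\sum_{j=0}^{2L-2}\psi_jz^j,\qquad
a_k=\frac{\psi_{k-1}}{Z\binom{n-1}{k-1}}, \tag{5}
$$
where $Z$ makes the weights sum to one.

> **Algorithm 1: Evaluation with a signed synthetic test set**
>
> **Input:** model $\boldsymbol h$, test set $\boldsymbol S$, generator, integers $g$ and $L$.
>
> 1. Compute $a_1,\dots,a_K$ from (5).
> 2. Generate $u_1,\dots,u_g$ and find the $K$ nearest test points to each.
> 3. Form the labeled points $(u_j,y_{(k)}(u_j))$, with weights $a_k/g$.
>
> **Output:** $\widehat F$ and $\widehat D$ from (2).

The weighted set does not depend on $\boldsymbol h$, so it can be reused for other fixed models. For $L=1$ it is the nearest-neighbor relabeling of [4]. The single choice $L=\lceil(\log n)/40\rceil$ is rate-optimal in cases (a) and (c) whenever $\theta<3/8$, without knowledge of $\theta$ or $\Gamma$. Case (b) combines the same weights with polynomial interpolation, as described in the appendix.

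**Computational complexity.** Brute-force search costs $O(gnd)$ for the distances and $O(gn\log K)$ for selecting neighbors. The estimate uses at most $gK$ loss evaluations.

## 5 Discussion

**Prerequisites.** Selection must depend only on the input. Selection by class is included when the label is a function of the input. A test set that omits a region visited by the generator violates (1). The model must be trained independently of $\boldsymbol S$ and $\boldsymbol G$.

**When signed weights are preferable.** They help when the distance between neighbors dominates the sampling noise, that is, when $\theta<1/2$. They do not reduce the generator error $\Delta$.

## 6 Conclusion

Under the assumptions of Theorem 4, the best estimator extracts from $n$ biased labels the accuracy rate that nearest-neighbor interpolation would have with $n\log n$ labels, and no estimator does better. In the Hölder cases, nonnegative reweighting cannot achieve this gain. Even a perfect generator does not remove the dependence on intrinsic dimension.

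The results have limitations. The constants are not optimized, and we report no experiments, so we do not claim a gain at practical sample sizes. Under a two-sided bound on the selection bias, we determine the polynomial exponent but not the lower-order factor.

## Appendix A: Proofs for Main Results

### A.1 The weights

*Proof of Lemma 1.* For $z=\sin^2\phi$ with $0<\phi\le\pi/2$, we have $U(z)=\sin^2(L\phi)/(L^2\sin^2\phi)$. Hence
$$
0\le U(z)\le\min\{1,(L^2z)^{-1}\}\ \text{ on }[0,1],\qquad U(z)\ge4/\pi^2\ \text{ on }[0,1/(4L^2)].
$$
The coefficients of $T_L(1-2z)$ alternate in sign, so their absolute values sum to $T_L(3)\le6^L$. Writing $U^2=\sum_jc_jz^j$, we obtain $\sum_j|c_j|\le36^L$.

Put $\tau=nt$ and $z=\tau/(64L(1-t))$. By (5),
$$
\kappa(t)=Z^{-1}n(1-t)^{n-1}U(z)^2 .
$$
Each $\beta_k$ integrates to one, so $Z=\int_0^1n(1-t)^{n-1}U(z)^2\,dt$. For $t\le1/m$ we have $z\le1/(4L^2)$ and $(1-t)^{n-1}\ge1/e$. Therefore $Z\ge16/(e\pi^4L)\ge1/(17L)$, and $\kappa\ge0$.

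For $j\le2L-2$ we have $\binom{n-1}j\ge(n/(4L))^j$ and $\psi_j=c_j(n/(64L))^j$. It follows that $A\le17L\cdot36^L\le17e^{5L}$.

If $z\le1$, then $L^2z\ge mt/64$, which gives $\kappa(t)\le17m\min\{1,(64/(mt))^2\}$.

If $z>1$, then $\tau>32L$, because $n\ge64L$. In this case
$$
(1-t)^{n-1}U(z)^2\le36^L\Big(\frac\tau{64L}\Big)^{2L-2}(1-t)^{n-2L+1}
\le e^{\tau/8}e^{\tau/32}e^{-\tau/2}\le e^{-\tau/4}.
$$
Thus $\kappa(t)\le17me^{-\tau/4}$. This covers all $t$ with $nt\ge64L$. Since $mt\le\tau^2$ here, it also gives $\kappa(t)\le Cm(1+mt)^{-2}$. ∎

### A.2 The upper bound

**Lemma 2.** *Fix $u$, and let $r_u(t)$ be the $t$-quantile of $|x-u|$ under $\nu$. There are probability measures $\Pi_t$ such that, for every bounded $f$,*
$$
\mathbb E\sum_ka_kf(x_{(k)}(u),y_{(k)}(u))=\int_0^1\kappa(t)\,\Pi_t(f)\,dt .
$$
*For almost every $t$, under $\Pi_t$ we have $|x-u|=r_u(t)$ and $y\sim\eta_x$. Moreover, $r_u(t)\le\rho_{\Gamma t}(u)$.*

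*Proof.* By exchangeability, we may break ties with independent uniform keys $\xi_i$. Set
$$
t_i=\nu\{x:|x-u|<|x_i-u|\}+\xi_i\,\nu\{x:|x-u|=|x_i-u|\}.
$$
The $t_i$ are independent and uniform, and they order the neighbors. Also $|x_i-u|=r_u(t_i)$ almost surely.

Let $\Pi_t$ be the law of $(x_i,y_i)$ given $t_i=t$. The $k$-th smallest $t_i$ has density $\beta_k$. Given that its value is $t$, the corresponding point has law $\Pi_t$. Summing over $k$ proves the identity. The last claim follows from $\nu\ge\mu/\Gamma$. ∎

*Proof of Theorem 1.* Apply Lemma 2 to $f(x,y)=\ell(\boldsymbol h,(u,y))$ and integrate over $u$. Since $\kappa$ is a probability density,
$$
|\mathbb E\widehat F-F_\mu|\le\iint\kappa(t)\,\Pi_t\big(\mathrm{TV}(\eta_x,\eta_u)\big)\,dt\,\mu(du)\le\int_0^1\kappa(t)\,\Omega(\Gamma t)\,dt. \tag{6}
$$
Lemma 1 bounds this by the first term of (3). For $\eta\in\mathcal H_s$, the middle expression in (6) is at most $\mathbb E\widehat D$. Lemma 2 also gives $\mathbb E\widehat D\le\int\kappa(t)D(\Gamma t)\,dt$.

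We next show that $\operatorname{Var}\widehat F\le v^2$. The variance given $\boldsymbol S$ is at most $A^2/g$. Let $V_i$ be the set of $u$ that have $x_i$ among their $K$ nearest test points. Delete the $i$-th test point and keep the same weights. This changes $\mathbb E[\widehat F\mid\boldsymbol S]$ by at most $A\mu(V_i)\le A\Gamma\nu(V_i)$. The Efron–Stein inequality gives
$$
\operatorname{Var}\mathbb E[\widehat F\mid\boldsymbol S]\le A^2\Gamma^2\,\mathbb E\sum_i\nu(V_i)^2 .
$$
The last expectation is the expected number of test points that are among the $K$ nearest of both $u$ and $u'$, for independent $u,u'\sim\nu$.

Add $u,u'$ to the test inputs. We obtain $n+2$ exchangeable points, almost surely distinct. Say that $w$ *chooses* $z$ if at most $K$ of the other points are strictly closer to $w$ than $z$ is. A common neighbor of $u$ and $u'$ is chosen by both.

We now use Stone's cone argument [17]. In a cone at $z$ of angular diameter less than $\pi/3$, order the points by distance from $z$. The $j$-th point has $j-1$ points strictly closer to it than $z$. Hence $z$ is chosen by at most $\gamma_d(K+1)=2\gamma_dL$ points. By exchangeability,
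$$
\mathbb E\sum_i\nu(V_i)^2\le\frac{(n+2)(2\gamma_dL)^2}{(n+2)(n+1)}.
$$
This proves $\operatorname{Var}\widehat F\le v^2$, and (3) follows.

The same argument gives $\operatorname{Var}\widehat D\le v^2$. By Chebyshev's inequality, with probability at least $1-\alpha$ both $\widehat F$ and $\widehat D$ are within $v\sqrt{2/\alpha}$ of their means. Together with $|\mathbb E\widehat F-F_\mu|\le\mathbb E\widehat D$, this proves (4). ∎

### A.3 The lower bounds

Take $\boldsymbol h\equiv0$ and write $F$ for its true error. An *$m$-system of size $W$* consists of disjoint sets $B_1,\dots,B_J$ with $\mu(B_j)\le1/m$, and admissible label laws $\eta^\sigma$ for $\sigma\in\{-1,0,1\}^J$, such that:

* on $B_j$, the law $\eta^\sigma$ depends only on $\sigma_j$, and outside these sets it does not depend on $\sigma$;
* $F=F_0+\sum_j\sigma_jW_j$, where $W_j\ge0$ and $\sum_jW_j=W$.

Necessarily $W_j\le1/m$.

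**Lemma 3.** *Suppose there is an $m$-system of size $W$. Let $\omega$ be a signed measure on $[1,\Lambda]$, of total variation norm one, that annihilates polynomials of degree less than $L$. Put*
$$
\zeta=\int\lambda^{-1}\,d\omega,\qquad\varepsilon=\frac{\min\{1,\Gamma-1\}}{20},\qquad q=\frac{4en\Lambda}{mL}.
$$
*Assume $\zeta>0$, $n\ge40$, $q\le1/2$, $160\,nq^L\le1$ and $\varepsilon\zeta^2Wm\ge80$. Then $R_n\ge\varepsilon\zeta W/8$, even if $\nu$ is restricted by $d\nu/d\mu\le\Lambda$.*

*Proof.* Draw independent pairs $(\lambda_j,\sigma_j)$ as follows. With sub-probability law $\varepsilon\lambda^{-1}|\omega|(d\lambda)$, draw $\lambda_j$ and let $\sigma_j$ be the sign of $\omega$ there. With the remaining probability, set $(\lambda_j,\sigma_j)=(1,0)$. Then
$$
\mathbb E\sigma_j=\varepsilon\zeta,\qquad\mathbb E\sigma_j^2\le\varepsilon,\qquad\mathbb E(\lambda_j-1)\le\varepsilon,\qquad\mathbb E[\sigma_j\lambda_j^r]=0\quad(1\le r\le L).
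$$
Call this prior $H_+$. The prior $H_-$ reverses every $\sigma_j$.

Let $\lambda(x)=\lambda_j$ on $B_j$ and $\lambda(x)=1$ elsewhere. Put $M=\int\lambda\,d\mu\ge1$ and $\nu=\lambda\mu/M$. Then $d\nu/d\mu\le\Lambda$. By Markov's inequality, $M\le\Gamma$ with probability at least $19/20$, and on that event (1) holds.

Also $\operatorname{Var}F\le\varepsilon W/m$. Hence, under $H_\pm$, the error $F$ is within $\varepsilon\zeta W/2$ of $F_0\pm\varepsilon\zeta W$ with probability at least $19/20$.

Observe a labeled Poisson process with input intensity $2n\lambda\mu$. It has at least $n$ points with probability at least $1-2/n\ge19/20$. On that event, $n$ of its points chosen at random form an i.i.d. test set from $\nu$.

Let $N_j$ be the number of points in $B_j$. The process can be generated from the pairs $(N_j,\sigma_j\mathbf 1\{N_j\ge1\})$ without knowing the hypothesis. Put $b=2n\mu(B_j)$. The total variation distance between the two laws of the $j$-th pair is
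$$
\sum_{k\ge1}\Big|\mathbb E\Big[\sigma_je^{-b\lambda_j}\frac{(b\lambda_j)^k}{k!}\Big]\Big|
\le\sum_{r>L}\frac{(2b)^r\Lambda^{r-1}}{r!}
\le2b\sum_{r\ge L}q^r\le4bq^L .
$$
The first inequality expands the exponential and uses the vanishing moments. The second uses $(r+1)!\ge(L/e)^r$ for $r\ge L$. Summing over $j$, the two data laws are within $8nq^L\le1/20$ of each other.

Suppose an estimator has worst-case error $R$. Test $H_+$ against $H_-$ by comparing it with $F_0$. By Markov's inequality, each error probability is at most $3/20+2R/(\varepsilon\zeta W)$. Their sum is at least $19/20$, so $R\ge\varepsilon\zeta W/8$. ∎

We use two choices of $\omega$.

*Choice I.* Let $L=\lceil\log(160n)\rceil$ and $\Lambda=16L^2$. Suppose a polynomial $p$ of degree less than $L$ were within $1/8$ of $1/\lambda$ on $[1,\Lambda]$. The Markov brothers' inequality would give
$$
|p'|\le\frac{2L^2(9/8)}{\Lambda-1}<\frac14,
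$$
whereas $p(1)-p(2)\ge1/4$. So no such polynomial exists. By the Hahn–Banach and Riesz theorems, there is an $\omega$ with $\zeta\ge1/8$. For $m=Cn\log n$ with a large absolute $C$, we have $q\le1/e$. Lemma 3 then gives
$$
R_n\ge cW\qquad\text{whenever }W\ge C'/m, \tag{7}
$$
where $c,C'$ depend only on $\Gamma$.

*Choice II.* Let $\Lambda=\Gamma$, $L=\lceil2\sqrt{\log n}\rceil$ and $m=4e\Gamma ne^{\sqrt{\log n}}$. Then $q^L\le n^{-2}$. With $\delta=(\Gamma-1)/L$, let $\omega$ put mass $2^{-L}(-1)^k\binom Lk$ at $1+k\delta$ for $0\le k\le L$. This measure annihilates polynomials of degree less than $L$, and
$$
\zeta=\frac{2^{-L}L!\,\delta^L}{\prod_{k=1}^L(1+k\delta)}\ge\Big(\frac{\Gamma-1}{2e\Gamma}\Big)^L\ge e^{-C\sqrt{\log n}}. \tag{8}
$$

**Lemma 4.** *Let $\mu$ be atomless, $s\le1$ and $m\ge1$. There is an $m$-system in $\mathcal H_s$ with $W\ge c_dD(1/m)$. It has the form*
$$
\eta^\sigma_x(1)=\tfrac12+\sum_j\sigma_jb_j(x), \tag{9}
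$$
*where $b_j\ge0$ vanishes outside $B_j$, and (9) is admissible for all $\sigma\in[-1,1]^J$.*

*Proof.* The function $\rho=\rho_{1/m}$ is 1-Lipschitz and positive, and is at most $\sqrt d$ on the cube. Choose a maximal set of points $z_j$ in the cube such that $|z_i-z_j|\ge\max\{r_i,r_j\}/8$ for $i\ne j$, where $r_j=\rho(z_j)$. This set is finite.

Let $B_j$ be the open ball of radius $r_j/2$ about $z_j$, so that $\mu(B_j)\le1/m$. Put
$$
b_j(x)=\frac1{2d}\,\big(r_j/2-|x-z_j|\big)_+^s\le\frac12 .
$$
By maximality and the Lipschitz property, every $x$ in the cube has a $j$ with $|x-z_j|<r_j/7$. For that $j$ we have $r_j/2-|x-z_j|\ge\rho(x)/4$. Thus $\sum_jb_j\ge\rho^s/(8d)$ on the cube.

If $B_i$ meets $B_j$, then $r_j/3<r_i<3r_j$ and $|z_i-z_j|<2r_j$. These centers are $r_j/24$-separated, so there are at most $97^d$ of them, including $z_j$. The balls therefore split into $97^d$ families of disjoint balls.

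Keep the family that maximizes $W=\sum_j\int b_j\,d\mu$. Then $W\ge c_dD(1/m)$. Each $b_j$ has Hölder constant at most $1/2$ and the supports are disjoint, so (9) lies in $\mathcal H_s$. ∎

*Proof of Theorem 2.* Le Cam's two-point bound, with $\nu=\mu$ and constant label probabilities $1/2\pm1/(8\sqrt n)$, gives $R_n\ge cn^{-1/2}$. Apply Lemma 4 with $m=Cn\log n$. If $W\ge C'/m$, then (7) gives $R_n\ge cD(1/m)$. Otherwise $D(1/m)=O(1/m)$, and the two-point bound suffices. ∎

*Proof of Theorem 3.* Take a system of the form (9) with $m=4n$, and put $\xi=\min\{1,\Gamma-1\}$. For independent fair bits $e_j$, let
$$
\nu\propto\Big(1+\xi\sum_je_j\mathbf 1_{B_j}\Big)\mu,\qquad
\sigma_j=\begin{cases}(1+\xi/2)^{-1},&e_j=1,\\-1,&e_j=0.\end{cases}
$$
Then $1/\Gamma\le d\nu/d\mu\le\Gamma$ and $\mathbb E\sigma_j\le-\xi/6$.

Condition on the test inputs and on all bits except $e_j$. If $B_j$ contains a test input, the posterior odds of $e_j=1$ are at least
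$$
(1+\xi)\Big(1+\frac{\xi}{4n}\Big)^{-n}\ge(1+\xi)\Big(1-\frac\xi4\Big)\ge1+\frac\xi2 .
$$
Hence $\sigma_j$ has nonnegative posterior mean whenever $B_j$ is occupied.

Compare the label laws $\eta^\sigma$ and $\eta^{-\sigma}$, with the same $\nu$. We may assume that the estimator has finite risk, so its weights are integrable. The difference between its expected values under the two laws is
$$
2\,\mathbb E\sum_{i,j}w_i\,\sigma_j\,b_j(x_i)\ge0 .
$$
The expected difference between the true errors is $2\sum_jW_j\mathbb E\sigma_j\le-\xi W/3$. The worst-case error is therefore at least $\xi W/6$, and Lemma 4 completes the proof. ∎

### A.4 The rates

*Proof of Theorem 4.*

**Lower bounds.** In each case there are $m$-systems of size $W\ge cm^{-\theta}$ for all large $m$.

* In case (a), use Lemma 4.
* In case (b), divide the cube into cells of side $r\asymp m^{-1/d}$ and mass at most $1/m$. Use (9), with a smooth nonnegative bump of height $cr^s$ inside each cell.
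* In case (c), divide $[0,1]^{d-1}$ into cells of side $r\asymp m^{-1/d}$, with $2r^d\le1/m$. Let $\varphi=1/2+\sum_j\sigma_j\varphi_j$, where $\varphi_j$ is the distance to the boundary of cell $j$ inside that cell and zero elsewhere. Let $B_j$ be the cell times $[1/2-r,1/2+r]$. Then $W\asymp r$.

Inequality (7) gives $R_n\ge c(n\log n)^{-\theta}$. Lemma 3 with (8) gives the bound under $d\nu/d\mu\le\Gamma$. The proof of Theorem 3 applies to the systems in (a) and (b), and gives $cn^{-\theta}$ for nonnegative weightings.

**Upper bounds in (a) and (c).** In both cases $\Omega(t)\le Ct^\theta$ for all $t>0$. For (c), note that $\rho_t(u)\le Ct^{1/d}$ for $t\le1$, and that the points within distance $r$ of the graph of $\varphi$ have mass $O(r)$.

The integral in (3) is therefore $O((nL)^{-\theta})$. Take $g=n$ and $L=\lceil c\log n\rceil$ with $5c<1/2-\theta$. Then $v=o((n\log n)^{-\theta})$.

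**Upper bound in (b).** Write $\eta(u)=\eta_u(1)$, and let $p$ be the dimension of the space of polynomials of degree less than $s$. Fix $p$ anchor points in $(0,1)^d$ that are unisolvent for this space. Choose $\delta>0$ so that the closed $\delta$-balls around them lie in $(0,1)^d$. For small $\delta$, any choice of one point from each ball remains unisolvent, with Lagrange basis uniformly bounded on the cube.

Split the test set into $2p$ groups of size $n'=\lfloor n/(2p)\rfloor$. Use the weights of Lemma 1 for $n'$ and $L=\lceil c\log n\rceil$, and put $m=n'L$. Even levels below use the first $p$ groups, and odd levels use the others.

For an input $u$ and a level $j$, rescale the anchors into the dyadic cube of side $2^{-j}$ containing $u$. For $\mathbf k=(k_1,\dots,k_p)$, take the $k_i$-th nearest neighbor of the $i$-th anchor in the $i$-th group. Call $\mathbf k$ *good* if each of these points lies within $\delta2^{-j}$ of its anchor. In that case, let $I_{\mathbf k}(u)$ be the value at $u$ of the polynomial interpolating their labels. Define
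$$
N_j=\sum_{\mathbf k\text{ good}}a_{k_1}\cdots a_{k_p},\qquad
Y_j=\sum_{\mathbf k\text{ good}}a_{k_1}\cdots a_{k_p}\,I_{\mathbf k}(u).
$$

By Lemma 2 and independence of the groups, the expectations of these sums are integrals against a product of probability measures. Taylor's theorem therefore gives
$$
\mathbb EN_j=\pi_j\in[0,1],\qquad\mathbb EY_j=\pi_j\,(\eta(u)+e_j),\qquad|e_j|\le C2^{-js}.
$$
Each anchor ball has $\nu$-mass at least $c2^{-jd}$. The first bound of Lemma 1 then gives $1-\pi_j\le C2^{jd}/m$.

Choose levels $j_0<j_1$ with $2^{j_0d}\asymp n/\log^2n$ and $2^{j_1d}\asymp m$. The exponential bound of Lemma 1 gives $1-\pi_{j_0}\le1/n$ for large $n$. Set
$$
\widehat\eta(u)=Y_{j_0}+\sum_{j=j_0}^{j_1-1}(Y_{j+1}N_j-Y_jN_{j+1}).
$$
Consecutive levels are independent, so
$$
\mathbb E\widehat\eta(u)-\eta(u)=e_{j_1}-(1-\pi_{j_0})(\eta(u)+e_{j_0})-\sum_{j=j_0}^{j_1-1}(1-\pi_j\pi_{j+1})(e_{j+1}-e_j).
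$$
Its absolute value is at most
$$
C\Big(m^{-s/d}+\frac1n+\frac1m\sum_{j<j_1}2^{j(d-s)}\Big)\le Cm^{-s/d}.
$$

Estimate the true error by averaging
$$
(1-\widehat\eta(u))\,\ell(\boldsymbol h,(u,0))+\widehat\eta(u)\,\ell(\boldsymbol h,(u,1))
$$
over $n$ synthetic inputs. The bias is $O(m^{-s/d})$.

For the variance, note that $|\widehat\eta|\le CA^{2p}\log n$, and that $\widehat\eta(u)$ depends only on test points in the level-$j_0$ cube containing $u$. Replacing one test point affects at most two such cubes, each of $\mu$-mass $O(\log^2n/n)$. The Efron–Stein inequality bounds the variance due to $\boldsymbol S$ by $CA^{4p}\log^6n/n$. Synthetic sampling contributes at most the same order.

Choose the constant $c$ in $L$ so that $10pc<1/2-s/d$. The standard deviation is then $o(m^{-s/d})$, which completes the proof. ∎

*The examples after Theorem 4.* If $\mu(B(u,r))\asymp r^{d_0}$ on the support, then $\rho_t\asymp t^{1/d_0}$ there.

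For any $\mu$ and $r\le1$, cover the cube by $Cr^{-d}$ cells of diameter at most $r$. If $\rho_t(u)>r$, then the cell of $u$ has mass less than $t$. Hence $\mu\{\rho_t>r\}\le Ctr^{-d}$, and integration gives $D(t)\le Ct^{s/d}$ for $s<d$. If $\mu$ has a density, Lebesgue's differentiation theorem shows that $\rho_t(u)/t^{1/d}$ has a positive limit $\mu$-almost everywhere as $t\to0$. Fatou's lemma gives the matching lower bound.
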